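# A Short Proof of the Guarantees for Online Decision Making with Convex Goal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the online decision making problem (ODMP) of Chen, Günlük, Lodi and Wang, in which $T$ decisions are taken from possibly nonconvex sets and their average impact should lie in a convex subset of $\mathbb R^m$. They showed that a dual subgradient algorithm has goal violation $O(\sqrt{mT})$ for every arrival order, and expected regret $O(\sqrt{mT\log m})$ for a uniformly random order. We give a short, self-contained proof for the same algorithm, stepsizes and assumptions. It consists of a one-step inequality, a summation identity and a variance computation, and it needs no duality theorem or concentration inequality. The proof also improves the regret to $O(\sqrt{mT})$, with an explicit constant. The guarantees for grouped permutations and for the dual regret follow from the same estimates.

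## 1 Introduction

This paper concerns the analysis of an online algorithm proposed by Chen, Günlük, Lodi and Wang [2]. The underlying offline problem is

$$
z^*=\max\Big\{\sum_{t=1}^T r^t:\ (r^t,y^t)\in\Omega^t\ \text{ for } t\in\mathcal T,\quad \sum_{t=1}^T y^t\in T\Psi\Big\},\tag{1}
$$

where $\mathcal T=\{1,\dots,T\}$. A decision at step $t$ is a point of the local set $\Omega^t\subseteq\mathbb R\times\mathbb R^m$. It consists of a reward $r^t$ and an impact $y^t$. The goal set $\Psi\subseteq\mathbb R^m$ is convex, while the local sets need not be. As in [2], we take $m\le T$.

The formulation in [2] also carries auxiliary variables $x^t$, which enter neither the objective nor the goal constraint. We project them out. Nothing is lost, since projection preserves compactness and commutes with taking convex hulls.

Online, the set $\Omega^t$ is revealed at step $t$, and a point $(\hat r^t,\hat y^t)\in\Omega^t$ must be chosen immediately. Writing $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, we measure performance by

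$$
\mathrm{Reward}=\sum_{t=1}^T\hat r^t,\qquad \mathrm{GoalVio}=\operatorname{dist}\Big(\sum_{t=1}^T\hat y^t,\ T\Psi\Big).
$$

The benchmark is the value $z^R\ge z^*$ of the *relaxation* of (1), in which each $\Omega^t$ is replaced by $\operatorname{conv}(\Omega^t)$.

### 1.1 Main Contributions

The main result of [2] (Theorems 3 and 4 there) has two parts: $\mathrm{GoalVio}=O(\sqrt{mT})$ for every order, and $\mathbb E[\mathrm{Reward}]\ge z^R-O(\sqrt{mT\log m})$ for a uniformly random order. We obtain the following.

- **A shorter proof.** The deterministic analysis rests on one inequality, which compares a step of the algorithm with an arbitrary fractional decision. Comparing with a strictly feasible decision bounds the multipliers. Comparing with the offline optimum bounds the reward. The dual problem is never formed.

- **A sharper bound.** To handle the random order, [2] passes through conditional expectations, a reversed permutation, Hoeffding's inequality for sampling without replacement, a union bound over coordinates and an integration of quantiles. We exchange two positions of the permutation and compute one second moment. This removes the factor $\sqrt{\log m}$ (Theorem 5).

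- **The companion bounds.** The logarithm also disappears from the bound for grouped permutations, [2, Theorem 7] (Theorem 6 below). The dual regret bound in [2, Theorem 3] is proved there using an optimal multiplier supplied by Fenchel duality. Appendix A derives it without either.

The tail bounds and stepsize variants stated as corollaries in [2] are not treated here.

### 1.2 Related Work

The closest work is [2]. We keep from it the two-case induction that bounds the multipliers, the use of the projection residual to bound the violation, and the transportation estimate for grouped permutations. The multiplier bound goes back to Li, Sun and Ye [5] in online linear programming. A later version [3] of [2] allows inexact oracles and general norms, which we do not consider. Its analysis also opens with strong duality, and its reward theorem leaves the dependence on $m$ implicit.

Our tools are classical, and the contribution is to show that they suffice. The one-step inequality is a version, for a general goal set, of the drift-plus-penalty inequality that Neely [8] uses for IID inputs. Summation by parts is the usual way to handle decreasing stepsizes [11].

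Agrawal and Devanur [1] compare an online algorithm with the permuted offline optimum and reduce the error to the mean of the unseen items; see also Shamir [10]. They bound that mean coordinate by coordinate and incur the same logarithm as [2]. We use instead the variance of a sample drawn without replacement, which plays a similar role in the analysis of random reshuffling [6, Lemma 1].

For online linear programming in random order, Gao, Ge, Sun and Ye [4] obtain regret $O(m\log T+\sqrt T\log T+\sqrt{mT})$ with a constant stepsize, under a general position assumption. With the stepsizes of [2], Theorem 5 gives $O(\sqrt{mT})$ in that special case and does not need this assumption.

## 2 The Dual Multipliers

Throughout this section the sequence $(\Omega^t)_{t=1}^T$ is fixed and arbitrary.

### 2.1 Basic Assumptions

We work under the assumptions of [2].

**A1.** Each $\Omega^t$ is nonempty and compact, and $\Psi=Q+C$ for a compact convex set $Q$ and a closed convex cone $C$.

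**A2.** There are constants $d_y,d_r\ge0$ and $\underline d>0$ with the following properties for every $t$.

- **(a)** $\|y-v\|_\infty\le d_y$ whenever $(r,y)\in\Omega^t$ and $v\in Q$.
- **(b)** Some $(\tilde r^t,\tilde y^t)\in\operatorname{conv}(\Omega^t)$ satisfies $\tilde r^t\ge r-d_r$ for all $(r,y)\in\Omega^t$, and $\tilde y^t+u\in\Psi$ for all $\|u\|\le\underline d$.

Feasibility of (1) is also assumed in [2], but we need it only for $z^*$ to be defined. The feasible region of the relaxation is compact and contains $(\tilde r^t,\tilde y^t)_{t=1}^T$, so $z^R$ is attained. By A2(a) and convexity,

$$
\|y-v\|\le\sqrt m\,d_y\qquad\text{for all }(r,y)\in\operatorname{conv}(\Omega^t),\ v\in Q.\tag{2}
$$

Our bounds are expressed through

$$
B=\frac{2d_r+d_y^2}{2\underline d}+d_y .
$$

Under the convention of [2] that $d_y$, $d_r$ and $1/\underline d$ are $O(1)$, we have $B=O(1)$.

### 2.2 Updating the Multipliers

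Let $C^\circ=\{p:\langle p,c\rangle\le0\text{ for all }c\in C\}$ be the polar cone of $C$.

> **Algorithm 1** (Chen, Günlük, Lodi and Wang [2]). Start from $p^1=0$. For $t=1,\dots,T$:
>
> 1. Choose $(\hat r^t,\hat y^t)$ maximizing $r-\langle p^t,y\rangle$ over $(r,y)\in\Omega^t$.
> 2. Choose $\hat v^t$ maximizing $\langle p^t,v\rangle$ over $v\in Q$.
> 3. Set $p^{t+1}=\operatorname{proj}_{C^\circ}\big(p^t+\eta^t(\hat y^t-\hat v^t)\big)$, where $\eta^t=\min\{1/m,\ 1/\sqrt{mt}\}$.

Ties are broken by any rule that uses only the sets seen so far. (If the rule uses an independent random seed, condition on the seed.) Thus $p^t$ is a function of $\Omega^1,\dots,\Omega^{t-1}$. The stepsizes are nonincreasing and satisfy

$$
\eta^t\le\frac1m,\qquad \frac1{\eta^T}=\sqrt{mT},\qquad m\sum_{t=1}^T\eta^t\le2\sqrt{mT}.\tag{3}
$$

The projection has the following properties, which are part of Moreau's decomposition [7]:

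$$
q-\operatorname{proj}_{C^\circ}(q)\in C,\qquad \|\operatorname{proj}_{C^\circ}(q)\|\le\|q\|.\tag{4}
$$

For completeness, let $c$ be the point of $C$ nearest to $q$, and put $p=q-c$. Then $\langle p,c'-c\rangle\le0$ for all $c'\in C$. Taking $c'=0$ and $c'=2c$ gives $p\perp c$, and hence $p\in C^\circ$. For $u\in C^\circ$ we have $\langle q-p,u-p\rangle=\langle c,u\rangle\le0$, so $p=\operatorname{proj}_{C^\circ}(q)$. Both claims follow from the orthogonal sum $q=p+c$.

**Lemma 1.** *Suppose A1 and A2 hold. For every $t$,*

$$
\hat y^t-\frac{p^{t+1}-p^t}{\eta^t}\in\Psi.\tag{5}
$$

*Moreover, for every $(r,y)\in\operatorname{conv}(\Omega^t)$ and every $v\in\Psi$,*

$$
\frac{\|p^{t+1}\|^2-\|p^t\|^2}{2\eta^t}\le\hat r^t-r+\langle p^t,y-v\rangle+\frac{\eta^tmd_y^2}{2}.\tag{6}
$$

*Proof.* Let $q=p^t+\eta^t(\hat y^t-\hat v^t)$. The vector in (5) equals $\hat v^t+(q-p^{t+1})/\eta^t$, which lies in $Q+C$ by (4).

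By (4) we also have $\|p^{t+1}\|^2\le\|q\|^2$. Expanding the square and using (2), the left side of (6) is at most
$$\langle p^t,\hat y^t-\hat v^t\rangle+\eta^tmd_y^2/2 .$$
A maximizer of a linear function over $\Omega^t$ also maximizes it over $\operatorname{conv}(\Omega^t)$, so step 1 gives $\langle p^t,\hat y^t\rangle\le\hat r^t-r+\langle p^t,y\rangle$. Since $p^t\in C^\circ$ and $v\in Q+C$, step 2 gives $\langle p^t,\hat v^t\rangle\ge\langle p^t,v\rangle$. This proves (6). ∎

### 2.3 Deterministic Bounds

We first apply (6) to the strictly feasible point of A2(b).

**Lemma 2.** *Suppose A1 and A2 hold. Then $\|p^t\|\le B$ for $t=1,\dots,T+1$.*

*Proof.* We use induction, starting from $p^1=0$. If $\|p^t\|\le B-d_y$, then (2)–(4) give $\|p^{t+1}\|\le\|p^t\|+\eta^t\sqrt m\,d_y\le B$.

Otherwise $p^t\neq0$, and we take $(r,y)=(\tilde r^t,\tilde y^t)$ and $v=\tilde y^t+\underline d\,p^t/\|p^t\|$ in (6). The right side is at most $d_r-\underline d\,\|p^t\|+d_y^2/2$, which is negative by the definition of $B$. Hence $\|p^{t+1}\|\le\|p^t\|\le B$. ∎

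We now sum (5) and (6) over time.

**Theorem 3.** *Suppose A1 and A2 hold. For every arrival order, Algorithm 1 satisfies*

$$
\mathrm{GoalVio}\le2B\sqrt{mT}.
$$

*Moreover, for all choices of $(r^t,y^t)\in\operatorname{conv}(\Omega^t)$ and $v^t\in\Psi$,*

$$
\sum_{t=1}^Tr^t-\mathrm{Reward}\le\sum_{t=1}^T\langle p^t,y^t-v^t\rangle+\Big(\frac{B^2}2+d_y^2\Big)\sqrt{mT}.\tag{7}
$$

*Proof.* Write $1/\eta^t=\delta_1+\dots+\delta_t$. The increments $\delta_s$ are nonnegative and sum to $\sqrt{mT}$. For any numbers or vectors $a^1,\dots,a^{T+1}$, interchanging the order of summation gives

$$
\sum_{t=1}^T\frac{a^{t+1}-a^t}{\eta^t}=\sum_{s=1}^T\delta_s\,(a^{T+1}-a^s).\tag{8}
$$

Take $a^t=p^t$. By Lemma 2, the vector (8) has norm at most $2B\sqrt{mT}$. By (5) and the convexity of $\Psi$, subtracting this vector from $\sum_t\hat y^t$ gives a point of $T\Psi$. This bounds GoalVio.

Take $a^t=\|p^t\|^2/2$. By Lemma 2, the number (8) is at least $-\frac{B^2}{2}\sqrt{mT}$. Summing (6) and using (3) gives (7). ∎

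## 3 Reward Analysis

To bound the regret, it remains to insert an optimal solution into (7) and estimate the sum of inner products. The arrival order matters only in this step.

### 3.1 Stochastic Input Models

Fix sets $Z^1,\dots,Z^T$ satisfying A1 and A2, and let $\Omega^t=Z^{\pi(t)}$ for a random permutation $\pi$ of $\mathcal T$. In the *uniform model*, all permutations are equally likely. In the *grouped model*, $\mathcal T$ is partitioned into nonempty groups $\mathcal T^1,\dots,\mathcal T^K$, and $\pi$ permutes each group uniformly and independently of the others.

The value $z^R$ does not depend on $\pi$. Before drawing $\pi$, fix an optimal solution $(\bar r^i,\bar y^i)\in\operatorname{conv}(Z^i)$, $i\in\mathcal T$, of the relaxation. Its mean impact $\mu=\frac1T\sum_i\bar y^i$ lies in $\Psi$. Taking $(r^t,y^t)=(\bar r^{\pi(t)},\bar y^{\pi(t)})$ and $v^t=\mu$ in (7) gives, for every $\pi$,

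$$
z^R-\mathrm{Reward}\le\sum_{t=1}^T\langle p^t,\bar y^{\pi(t)}-\mu\rangle+\Big(\frac{B^2}2+d_y^2\Big)\sqrt{mT}.\tag{9}
$$

### 3.2 Under the Uniform Model

A vector determined by the past has the same expected inner product with each unseen item. The centered items are negatively correlated, so this common value must be small.

**Lemma 4.** *Let $u_1,\dots,u_n\in\mathbb R^m$ lie in a ball of radius $\sigma$, and let $\bar u$ be their mean. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$. Suppose that each $q^j\in\mathbb R^m$ is a function of $\pi(1),\dots,\pi(j-1)$ and satisfies $\|q^j\|\le B$. Then*

$$
\mathbb E\sum_{j=1}^n\langle q^j,u_{\pi(j)}-\bar u\rangle\le2B\sigma\sqrt n .
$$

*Proof.* Put $\xi_j=u_{\pi(j)}-\bar u$. The mean minimizes the average squared distance to the points $u_i$, so $\mathbb E\|\xi_j\|^2\le\sigma^2$. Since $\sum_i\xi_i=0$, symmetry gives

$$
\mathbb E\langle\xi_i,\xi_j\rangle=-\frac{\mathbb E\|\xi_j\|^2}{n-1}\le0\qquad(i\ne j).
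$$

Fix $j$. The sum $S=\xi_j+\dots+\xi_n$ has $N=n-j+1$ terms, and therefore $\mathbb E\|S\|^2\le N\sigma^2$.

For $i\ge j$, exchanging $\pi(i)$ and $\pi(j)$ changes neither $q^j$ nor the distribution of $\pi$. Hence $\mathbb E\langle q^j,\xi_i\rangle=\mathbb E\langle q^j,\xi_j\rangle$. Averaging over $i\ge j$ and applying the Cauchy–Schwarz inequality,

$$
\mathbb E\langle q^j,\xi_j\rangle=\frac{\mathbb E\langle q^j,S\rangle}{N}\le\frac{B\sigma}{\sqrt N}.
$$

Finally, $\sum_{N=1}^nN^{-1/2}\le2\sqrt n$. ∎

**Theorem 5.** *Suppose A1 and A2 hold. In the uniform model, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Reward}]\ge z^R-(B+d_y)^2\sqrt{mT}.
$$

*Proof.* By (2), all the $\bar y^i$ lie within distance $\sqrt m\,d_y$ of any fixed point of $Q$. The multiplier $p^t$ depends only on $\pi(1),\dots,\pi(t-1)$, and it has norm at most $B$ by Lemma 2. By Lemma 4, the sum in (9) therefore has expectation at most $2Bd_y\sqrt{mT}$. The claim follows because $B^2/2+d_y^2+2Bd_y\le(B+d_y)^2$. ∎

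Theorems 3 and 5 complete the proof of the main result.

### 3.3 Under the Grouped Model

We recall the unevenness measure of [2]. Let $n_k=|\mathcal T^k|$, and for $i\le j$ let $d_{ij}=d_{ji}=\sum_{t=i}^{j-1}\eta^t$. Let $w^k$ be the minimum of $\sum_{i,j}\theta_{ij}d_{ij}$ over probability distributions $\theta$ on $\mathcal T^k\times\mathcal T$ whose two marginals are uniform. The unevenness of the partition is

$$
W=m\sum_{k=1}^Kn_kw^k .
$$

**Theorem 6.** *Suppose A1 and A2 hold. In the grouped model, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Reward}]\ge z^R-d_y^2\,W-(B+d_y)^2\sum_{k=1}^K\sqrt{mn_k}.
$$

*Proof.* Let $\mu_k$ and $\bar p_k$ be the averages of $\bar y^t$ and $p^t$ over $t\in\mathcal T^k$. The sum in (9) equals

$$
\sum_{k=1}^K\sum_{t\in\mathcal T^k}\langle p^t,\bar y^{\pi(t)}-\mu_k\rangle+\sum_{k=1}^Kn_k\langle\bar p_k,\mu_k-\mu\rangle.\tag{10}
$$

Conditionally on the orders of all other groups, Lemma 4 applies to the steps of $\mathcal T^k$, listed in increasing order. So the first term of (10) has expectation at most $2Bd_y\sum_k\sqrt{mn_k}$.

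We bound the second term for every $\pi$, following [2]. Let $\bar p=\frac1T\sum_tp^t$ and fix $v\in Q$. Since $\sum_kn_k(\mu_k-\mu)=0$ and $\sum_kn_k(\bar p_k-\bar p)=0$, this term equals

$$
\sum_{k=1}^Kn_k\langle\bar p_k-\bar p,\ \mu_k-v\rangle .
$$

By (2), $\|\mu_k-v\|\le\sqrt m\,d_y$. Projection onto $C^\circ$ is nonexpansive and fixes $p^t$, so $\|p^{t+1}-p^t\|\le\eta^t\sqrt m\,d_y$. Hence $\|p^i-p^j\|\le\sqrt m\,d_y\,d_{ij}$. For a distribution $\theta$ attaining $w^k$, it follows that

$$
\|\bar p_k-\bar p\|=\Big\|\sum_{i,j}\theta_{ij}(p^i-p^j)\Big\|\le\sqrt m\,d_y\,w^k .
$$

The second term of (10) is thus at most $d_y^2W$. Substitute both bounds into (9) and use $\sqrt T\le\sum_k\sqrt{n_k}$. ∎

## 4 Conclusions

The violation and reward guarantees of Algorithm 1 follow by summing the two statements of Lemma 1, and the random order enters only through a second moment. The factor $\sqrt{\log m}$ in the earlier bounds came from estimating a Euclidean norm one coordinate at a time, and is not a cost of the algorithm.

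## A The Dual Regret

Theorem 3 of [2] also bounds the regret of the multipliers with respect to the losses

$$
\ell^t(p)=\max_{(r,y)\in\Omega^t}\big(r-\langle p,y\rangle\big)+\max_{v\in\Psi}\langle p,v\rangle,\qquad p\in C^\circ .
$$

This bound was not needed above. We recover it by mixing the algorithm's decisions with strictly feasible ones, a standard device in the theory of error bounds [9].

**Proposition 7.** *Suppose A1 and A2 hold. For every arrival order,*

$$
\mathrm{DualRegret}:=\sum_{t=1}^T\ell^t(p^t)-\inf_{p\in C^\circ}\sum_{t=1}^T\ell^t(p)\ \le\ \sum_{t=1}^T\ell^t(p^t)-z^R\ \le\ 4B^2\sqrt{mT}.
$$

*Proof.* Evaluate the two maxima in $\ell^t(p)$ at an optimal solution of the relaxation and at its mean impact. Summing over $t$ gives $\sum_t\ell^t(p)\ge z^R$, which proves the first inequality.

Next, $\ell^t(p^t)=\hat r^t-\langle p^t,\hat y^t-\hat v^t\rangle$. Applying (7) to the algorithm's own choices $(\hat r^t,\hat y^t)$ and $\hat v^t$ gives

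$$
\sum_{t=1}^T\ell^t(p^t)\le\mathrm{Reward}+\Big(\frac{B^2}2+d_y^2\Big)\sqrt{mT}.\tag{11}
$$

Let $V=\mathrm{GoalVio}$. We claim that

$$
\mathrm{Reward}\le z^R+Vd_r/\underline d.\tag{12}
$$

If $V=0$, the algorithm's decisions are feasible and (12) holds. Otherwise write $\sum_t\hat y^t=T\psi+e$ with $\psi\in\Psi$ and $\|e\|=V$, and put $\lambda=V/(V+T\underline d)$. The points $(1-\lambda)(\hat r^t,\hat y^t)+\lambda(\tilde r^t,\tilde y^t)\in\operatorname{conv}(\Omega^t)$ have total impact

$$
(1-\lambda)T\psi+\lambda\sum_{t=1}^T\Big(\tilde y^t+\underline d\,\frac eV\Big)\in T\Psi,
$$

so they are feasible for the relaxation. Their total reward is at least $\mathrm{Reward}-\lambda Td_r$, and $\lambda T\le V/\underline d$. This proves (12).

Combine (11) and (12) with $V\le2B\sqrt{mT}$, $d_y\le B$ and $d_r/\underline d\le B$ to obtain the second inequality. ∎
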